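# Replicable Pareto Front Identification: The Optimal Budget for a Fixed Number of Objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-objective bandit has many valid ε-approximate Pareto fronts, so two runs of a correct algorithm can recommend different arms. We study algorithms whose runs, given a common random seed and independent rewards, return the same valid front with probability at least 1 − ρ. Consider K arms with bounded rewards, a fixed number of objectives, and a known bound w on the number of well-separated near-optimal arms. For ε and ρ below absolute constants, we prove that the optimal worst-case number of pulls has order ε⁻²(K ln(w/ρ) + w² ln²(eK/w)/ρ²). For the expected number of pulls, ρ² becomes ρ. The bounds match up to factors depending only on the number of objectives. The price of replicability is therefore additive, and it is governed by the squared description length of the front. Non-adaptive sampling needs at least order Kw/(ε²ρ²) pulls. A second algorithm replaces w by a known bound on the size of an ε/4-cover. It loses polylogarithmic factors in K and depends polynomially on the number of objectives.**

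## I. Introduction

An experiment with several conflicting objectives usually ends with a short list of alternatives that represents the available trade-offs. If many alternatives are close to each other, noise decides which of them enter the list. A second team that repeats the experiment may then obtain a different list, although both teams are correct.

In the multi-objective multi-armed bandit problem, each alternative is an arm with a random reward vector. Drugan [1] proposed to divide the reward space into a hypergrid, delete the dominated rectangles, and keep one arm in each remaining rectangle. The aim was a cost controlled by the number of remaining rectangles. These rectangles are determined by the mean rewards alone, so they do not depend on the noise. However, an arm at distance $\xi_i$ from a border receives order $\xi_i^{-2}$ pulls in [1], and the total has no worst-case bound. Later algorithms [2]–[4] have gap-dependent guarantees, but their approximate versions do not specify which valid answer is returned.

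We determine the cost of an approximate front that, with high probability, does not depend on the noise. We use the notion of *replicability* of Impagliazzo et al. [5]: two runs share their internal randomness, see independent rewards, and must agree with probability $1-\rho$.

Replicability has been studied for regret minimization [6] and for estimating many means [7], [8]. Estimating all $K$ means replicably takes about $K^2/(\epsilon^2\rho^2)$ pulls. Hopkins et al. [8] showed that adaptive sampling reduces $\rho^{-2}$ to $\rho^{-1}$ in expectation. The closest result we know is in [9], which builds on correlated sampling [10]. It solves $w$ scalar best arm problems with $K$ arms in total using $\tilde O(Kw/(\epsilon^2\rho^2))$ pulls. In these bounds, the overhead of replicability multiplies the number of arms.

Section II defines the problem and states the main result. For a fixed number of objectives, small $\epsilon$ and $\rho$, and instances of width at most a given $w$, the optimal budget is

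$$\Theta\left(\frac{K}{\epsilon^2}\ln\frac w\rho+\frac{w^2\ln^2(eK/w)}{\epsilon^2\rho^2}\right).$$

The first term is necessary even without replicability. Hence replicability costs only a constant factor when there are sufficiently many arms.

Section III shows how to execute replicably any rule that inspects the hypergrid through monotone selections. Every arm receives its own truncated exponential perturbation, which leaves few arms both relevant and close to a border. Exponential perturbations are known to stabilize choices in online learning [11] and graph decomposition [12]. Our leave-one-out analysis is related to the winner gap arguments of [13].

Section IV applies this result to two rules. The first is the grid rule of [1], [14], [15]. The second combines greedy covering with sampling in the style of Clarkson [16]. It competes with a smallest cover, the benchmark studied without noise in [17].

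Section V proves the lower bounds. Isoperimetry was used for replicability in [8], and [9] contains a nearly quadratic lower bound for episodic reinforcement learning. We use enlargements in the maximum norm and a log-concave prior, which handles adaptive sampling and gives the exact logarithmic factor. The first term has analogues in arm selection [18], [19] and noisy skyline computation [20]. Section VI concludes the paper.

## II. The Replicable Pareto Front Identification Problem

There are $K\ge2$ arms and $D\ge1$ objectives. A pull of arm $i$ returns an independent sample from a distribution on $[0,1]^D$ with unknown mean $\boldsymbol\mu_i=(\mu_i^1,\dots,\mu_i^D)$. The components of a sample may be dependent. Inequalities and floors of vectors are taken componentwise, and $\mathbf 1=(1,\dots,1)$.

**Approximate fronts.** Arm $s$ *$\epsilon$-covers* arm $i$ if $\boldsymbol\mu_i\le\boldsymbol\mu_s+\epsilon\mathbf 1$. Arm $i$ is *$\epsilon$-optimal* if no arm exceeds it by more than $\epsilon$ in every objective. An *$\epsilon$-cover* is a set $S$ of arms such that every arm is $\epsilon$-covered by a member of $S$. An *$\epsilon$-front* is an $\epsilon$-cover consisting of $\epsilon$-optimal arms.

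The *width* of an instance is the largest size of a set of $\epsilon$-optimal arms in which no arm $\epsilon$-covers another. It is always at most

$$w_{\max}=\min\{K,\lceil1/\epsilon\rceil^{D-1}\}.$$

To see this, divide the first $D-1$ objectives into cubes of side at most $\epsilon$. Of two arms in the same cube, the one with the larger last objective $\epsilon$-covers the other.

**Replicability.** An algorithm takes all its internal randomness from a *seed*. It pulls arms adaptively, stops almost surely for every seed, and returns a set of arms. It is *$(\epsilon,\rho)$-replicable* on a class of instances if, on each instance of the class:

1. its output is an $\epsilon$-front with probability at least $1-\rho$; and
2. two runs with the same random seed and independent rewards return the same set with probability at least $1-\rho$.

Its *budget* is the largest number of pulls it can make on the class. Its *expected budget* is the supremum over the class of the expected number of pulls.

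*Theorem 1:* There is an absolute constant $\rho_0>0$ with the following property. Let $0<\epsilon\le1/32$, $0<\rho\le\rho_0$, and let $w$ be an integer with $1\le w\le w_{\max}$. Put $H=w\ln(eK/w)$. Among the algorithms that are $(\epsilon,\rho)$-replicable on all instances of width at most $w$, the optimal budget and the optimal expected budget are, respectively,

$$\Theta_D\left(\frac{K}{\epsilon^2}\ln\frac w\rho+\frac{H^2}{\epsilon^2\rho^2}\right)\qquad\text{and}\qquad\Theta_D\left(\frac{K}{\epsilon^2}\ln\frac w\rho+\frac{H^2}{\epsilon^2\rho}\right).$$

One algorithm attains both. The implied constants depend only on $D$.

The upper bounds are proved in Section IV and the lower bounds in Section V. Up to a constant factor, $H$ is the number of bits needed to name at most $w$ arms. The choice $w=w_{\max}$ covers all instances.

**Example.** For $D=1$ the width is one. Replicable identification of an $\epsilon$-best arm therefore has optimal budget $\Theta(\epsilon^{-2}(K\ln(1/\rho)+\rho^{-2}\ln^2K))$. For $D=2$ and $K\ge2/\epsilon$, the second term of the budget over all instances is $\Theta(\epsilon^{-4}\rho^{-2}\ln^2(K\epsilon))$.

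## III. Selection on a Perturbed Hypergrid

We first define an ideal output that depends only on the means and the seed. We then show how to find it from noisy rewards.

**The perturbed hypergrid.** Fix a side length $\gamma\in(0,1]$ and a number $m\in[1,K]$. Let $\lambda=\ln(eK/m)\ge1$. The seed contains independent variables $X_1,\dots,X_K$ with density $\lambda e^{-\lambda x}/(1-e^{-\lambda})$ on $[0,1]$. Define

$$\boldsymbol\nu_i=\boldsymbol\mu_i/\gamma+X_i\mathbf 1,\qquad \mathbf c_i=\lfloor\boldsymbol\nu_i\rfloor\in\mathbb Z^D.$$

We call $\mathbf c_i$ the *rectangle* of arm $i$. Since $\mu_i^j/\gamma-c_i^j\in[-1,1)$, all arms $i,s$ and objectives $j$ satisfy

$$\left|(\mu_i^j-\mu_s^j)/\gamma-(c_i^j-c_s^j)\right|<2.\tag{1}$$

Let $p(x)=\mathbb P(X_1\ge x)$ and $\eta=1/(e^\lambda-1)$. On $[0,1]$ we have $p(x)+\eta=e^{-\lambda x}/(1-e^{-\lambda})$, so the density equals $\lambda(p(x)+\eta)$. The function $p$ is constant on each side of $[0,1]$. Therefore

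$$p(x-\tau)+\eta\le e^{\lambda\tau}(p(x)+\eta)\qquad\text{for all }x\in[-\infty,\infty],\ \tau\ge0.\tag{2}$$

**Selection rules.** A *query* is a function $\varphi(i,\mathbf c)$ with values in a totally ordered set that is nondecreasing in $\mathbf c$ for each arm $i$. Its *winner* is the arm maximizing $\varphi(i,\mathbf c_i)$. Ties always go to the smallest index. The answer to the query is the winner together with its rectangle.

A *selection rule* asks a bounded number of queries and returns a set of arms. Each of its decisions may depend on the earlier answers and on a part of the seed that is independent of the $X_i$. The *ideal run* is its execution on the true rectangles. We denote the output of this run by $S^\circ$ and its set of winners by $W$.

**Arms that need precise estimates.** Fix an arm $i$ and execute the rule with $i$ excluded from every maximization. Let $\Gamma_i\subseteq\mathbb Z^D$ be the set of rectangles with which arm $i$ would have won at least one query of that execution. The set $\Gamma_i$ is upward closed and does not depend on $X_i$. This execution and the ideal run coincide until arm $i$ first wins. Hence

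$$i\in W\iff\mathbf c_i\in\Gamma_i,\tag{3}$$

and the two executions are identical if $i\notin W$.

Call arm $i$ *$\tau$-contending* if $\lfloor\boldsymbol\nu_i+\tau\mathbf 1\rfloor\in\Gamma_i$. Call it *$\tau$-borderline* if some component of $\boldsymbol\nu_i$ is within $\tau$ of an integer.

*Lemma 1:* Suppose $\mathbb E|W|\le m$, and let $\tau>0$. The expected number of $\tau$-contending arms is at most $2me^{\lambda\tau}$. The expected number of arms that are both $\tau$-contending and $\tau$-borderline is at most $4Dm\lambda\tau e^{\lambda\tau}$.

*Proof:* Condition on the whole seed except $X_i$. The set of real $x$ with $\lfloor\boldsymbol\mu_i/\gamma+x\mathbf 1\rfloor\in\Gamma_i$ is upward closed. Let $t_i\in[-\infty,\infty]$ be its endpoint. By (3), $\sum_i\mathbb E\,p(t_i)=\mathbb E|W|\le m$. Also $K\eta\le m/(e-1)$, so

$$\sum_i\mathbb E\,[p(t_i)+\eta]\le2m.\tag{4}$$

Arm $i$ is $\tau$-contending with conditional probability $p(t_i-\tau)$. The first claim follows from (2) and (4).

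On $[t_i-\tau,\infty)$, the density of $X_i$ is at most $\lambda e^{\lambda\tau}(p(t_i)+\eta)$ by (2). The values in $[0,1]$ that make arm $i$ $\tau$-borderline have total length at most $2D\tau$. Multiplying these two bounds and using (4) gives the second claim. ∎

**The algorithm.** Let $0<\rho\le1/2$, and put

$$h=Dm\lambda,\qquad\Lambda=\ln\frac{2Dm}{\rho},\qquad\ell_0=3+\lceil\log_2\lambda\rceil,\qquad L=\left\lceil\log_2\frac{80h}{\rho}\right\rceil.$$

Note that $8\lambda\le2^{\ell_0}<16\lambda$ and $L>\ell_0$. For the levels $3\le\ell\le L$, let $\tau_\ell=2^{-\ell}$ and

$$\delta_\ell=\begin{cases}\rho e^{-2^\ell}/m,&\ell\le\ell_0,\\ 4^{\ell-L-1},&\ell>\ell_0,\end{cases}\qquad n_\ell=\left\lceil\frac{2}{\gamma^2\tau_\ell^2}\ln\frac{2D}{\delta_\ell}\right\rceil.$$

When arm $i$ enters level $\ell$, it receives a fresh *batch* $(i,\ell)$ of $n_\ell$ pulls. Let $\tilde{\boldsymbol\mu}_i$ be the mean of this batch, and let $\tilde{\boldsymbol\nu}_i=\tilde{\boldsymbol\mu}_i/\gamma+X_i\mathbf 1$. The *optimistic rectangle* of the arm is

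$$\mathbf u_i=\lfloor\tilde{\boldsymbol\nu}_i+\tfrac12\tau_\ell\mathbf 1\rfloor.$$

The arm is *settled* if $\ell\ge\ell_0$ and $\mathbf u_i=\lfloor\tilde{\boldsymbol\nu}_i-\tfrac12\tau_\ell\mathbf 1\rfloor$.

Algorithm 1 refines an arm only when it wins a query optimistically. To *abort* means to return the empty set. The algorithm also aborts if a batch would take it beyond a cap of $N$ pulls.

```
Require: a selection rule, γ, m, ρ, and the cap N
  Read X_1, ..., X_K from the seed
  Put every arm at level 3 and draw its batch
  for each query φ asked by the rule do
    repeat
      Let i maximize φ(i, u_i)
      if i is settled then answer the query with (i, u_i)
      else if i is at level L then abort
      else move i to the next level and draw its batch
    until the query is answered
  end for
  return the output of the rule
```

Algorithm 1: Replicable hypergrid selection

**Theoretical analysis.** In the rest of this section, all implied constants are absolute.

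*Theorem 2:* Let $B=\gamma^{-2}\left(K\Lambda+h^2\ln(2D)/\rho^2\right)$, and let $N=CB$ for a sufficiently large absolute constant $C$. On every instance with $\mathbb E|W|\le m$, Algorithm 1 returns $S^\circ$ with probability at least $1-\rho/2$. It makes at most $N$ pulls, and its expected number of pulls is

$$O\left(\gamma^{-2}\left(K\Lambda+h^2\ln(2D)/\rho\right)\right).$$

*Proof:* We ignore the cap until the last step, and we imagine that all batches are drawn in advance. Call batch $(i,\ell)$ *accurate* if $\|\tilde{\boldsymbol\mu}_i-\boldsymbol\mu_i\|_\infty\le\gamma\tau_\ell/2$. This event is independent of the seed. By Hoeffding's inequality, it fails with probability at most $2De^{-n_\ell\gamma^2\tau_\ell^2/2}\le\delta_\ell$.

If the current batch of arm $i$ is accurate, then:

- $\mathbf c_i\le\mathbf u_i\le\lfloor\boldsymbol\nu_i+\tau_\ell\mathbf 1\rfloor$;
- if the arm is settled, then $\mathbf u_i=\mathbf c_i$;
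- if it is unsettled and $\ell\ge\ell_0$, then it is $\tau_\ell$-borderline.

For $\ell<\ell_0$, let $A_{i,\ell}$ be the event that arm $i$ is $\tau_\ell$-contending. For $\ell\ge\ell_0$, let it be the event that arm $i$ is both $\tau_\ell$-contending and $\tau_\ell$-borderline. These events depend only on the seed. Put $a_\ell=\sum_i\mathbb P(A_{i,\ell})$. Lemma 1 gives

$$a_\ell\le2me^{\lambda/8}\quad(\ell<\ell_0),\qquad a_\ell\le5h2^{-\ell}\quad(\ell\ge\ell_0).\tag{5}$$

All batches of level 3 are called *eligible*. A batch $(i,\ell)$ with $\ell>3$ is eligible if $A_{i,\ell-1}$ holds, or if $\ell\le\ell_0$ and batch $(i,\ell-1)$ is inaccurate.

*Step 1: a good event.* Let $\mathcal G$ be the event that:

- (a) every batch of level less than $\ell_0$ of an arm in $W$ is accurate;
- (b) every eligible batch of level at least $\ell_0$ is accurate;
- (c) none of the events $A_{i,L}$ holds.

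Condition (a) fails with probability at most $\rho\sum_{\ell\ge3}e^{-2^\ell}<\rho/1000$. At level $\ell_0$, condition (b) fails with probability at most $K\delta_{\ell_0}\le\rho e^{-1-7\lambda}<\rho/1000$. At the higher levels, it fails with probability at most

$$\sum_{\ell=\ell_0+1}^La_{\ell-1}\delta_\ell\le\frac52h2^{-L}\sum_{\ell\le L}2^{\ell-L}\le5h2^{-L}\le\frac\rho{16}.$$

Condition (c) fails with probability at most $a_L\le\rho/16$. Hence $\mathbb P(\mathcal G)\ge1-\rho/4$.

*Step 2: on $\mathcal G$, the algorithm follows the ideal run and draws only eligible batches.* We use induction over the iterations of the inner loop. Suppose that the claim holds so far. The current query is then a query of the ideal run. Let $s\in W$ be its true winner. The current batch of $s$ is accurate by (a) and (b), so $\mathbf u_s\ge\mathbf c_s$.

Let $i$ be the optimistic winner and $\ell$ its level. By monotonicity, either $i=s$, or arm $i$ with rectangle $\mathbf u_i$ beats arm $s$ with rectangle $\mathbf c_s$. There are three cases.

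- Arm $i$ is settled. Its batch is accurate by (b), so $\mathbf u_i=\mathbf c_i$. Since $s$ is the true winner, $i=s$ and the answer is correct.
- Arm $i$ is unsettled and its batch is inaccurate. Then $\ell<\ell_0$ by (b), and its next batch is eligible.
- Arm $i$ is unsettled and its batch is accurate. If $i\in W$, then $\mathbf c_i\in\Gamma_i$ by (3). If $i\notin W$, the ideal run equals the execution without $i$, so $\mathbf u_i\in\Gamma_i$. In both situations the arm is $\tau_\ell$-contending. It is also $\tau_\ell$-borderline if $\ell\ge\ell_0$. Thus $A_{i,\ell}$ holds. By (c) we have $\ell<L$, and the next batch is eligible.

This completes the induction.

*Step 3: the cost of the eligible batches.* Let $Y$ be the total size of the eligible batches above level 3. Then

$$\mathbb EY\le\sum_{\ell=3}^{\ell_0-1}K\delta_\ell n_{\ell+1}+\sum_{\ell=3}^{\ell_0-1}a_\ell n_{\ell+1}+\sum_{\ell=\ell_0}^{L-1}a_\ell n_{\ell+1}.$$

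We show that each sum is $O(\rho B)$. For $\ell\le\ell_0$ we have $n_\ell=O(8^\ell\Lambda/\gamma^2)$. Since $\sum_\ell8^\ell e^{-2^\ell}$ converges, the first sum is $O(\rho K\Lambda/\gamma^2)$.

By (5), the second sum is $O(me^{\lambda/8}\lambda^3\Lambda/\gamma^2)=O(me^{\lambda/4}\Lambda/\gamma^2)$. If $\rho\ge e^{-3\lambda/4}$, then $me^{\lambda/4}\Lambda\le e\rho K\Lambda$. Otherwise $e^{\lambda/4}<\rho^{-1/3}$, and the bound $\Lambda=O((Dm/\rho)^{2/3})$ gives $me^{\lambda/4}\Lambda=O(h^2/\rho)$.

By (5), the third sum is

$$O\left(\frac h{\gamma^2}\sum_{\ell<L}2^\ell\big(\ln(2D)+L-\ell\big)\right)=O\left(\frac{h2^L\ln(2D)}{\gamma^2}\right)=O\left(\frac{h^2\ln(2D)}{\gamma^2\rho}\right).$$

*Step 4: the cap.* On $\mathcal G$, the algorithm makes at most $Kn_3+Y$ pulls, and $Kn_3=O(K\Lambda/\gamma^2)$. For large $C$, Markov's inequality gives $\mathbb P(Kn_3+Y>N)\le\rho/4$. The capped algorithm therefore returns $S^\circ$ with probability at least $1-\rho/2$. Its expected number of pulls is at most $Kn_3+\mathbb EY+\rho N/4$, which has the stated order. ∎

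The set $S^\circ$ depends only on the instance and the seed. Two runs with a common seed therefore agree with probability at least $1-\rho$.

## IV. Replicable Pareto Subfront Identification

It remains to design rules that have few winners and whose ideal output is an $\epsilon$-front. Call a rectangle *maximal* if it is a maximal element of $\{\mathbf c_1,\dots,\mathbf c_K\}$.

An arm in a maximal rectangle is $2\gamma$-optimal. Indeed, by (1), an arm exceeding it by more than $2\gamma$ in every objective would lie in a strictly larger rectangle.

**One arm per maximal rectangle.** The first rule uses $\gamma=\epsilon/2$. Its queries are monotone because the set of rectangles not below any member of $Z$ is upward closed.

```
  S ← ∅, Z ← ∅
  repeat at most K times
    Ask φ(i, c) = −∞ if c ≤ z for some z in Z,
                  c^1 + ... + c^D otherwise
    if the winner has value −∞ then return S
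    Add the winner to S and its rectangle to Z
  return S
```

Algorithm 2: The maximal rectangle rule

*Proof of the upper bounds in Theorem 1:* In the ideal run, a winner of finite value lies in a maximal rectangle that is not yet in $Z$. Conversely, every maximal rectangle outside $Z$ has finite value. Thus $S^\circ$ contains exactly one arm from each maximal rectangle, and these arms are $\epsilon$-optimal. Every arm $i$ satisfies $\mathbf c_i\le\mathbf c_s$ for some $s\in S^\circ$, and then $s$ $\epsilon$-covers $i$ by (1). So $S^\circ$ is an $\epsilon$-front for every seed.

Divide $S^\circ$ into $4^D$ classes according to the residues of the rectangles modulo 4. Two rectangles of one class are incomparable, so each exceeds the other by at least 4 in some objective. By (1), neither of the two arms $\epsilon$-covers the other. Each class therefore has at most $w$ members.

Counting the last query, we get $|W|\le m:=\min\{K,4^Dw+1\}$. Since $m\ge w$, we have $h=O_D(H)$ and $\Lambda=O_D(\ln(w/\rho))$. Theorem 2 now gives both bounds. ∎

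**Small covers.** With three or more objectives, one arm can cover many well-separated near-optimal arms. The width can then be much larger than the size of a smallest cover. The next rule has a cost that depends on the latter.

Let $\gamma=\epsilon/4$ and $r=\lceil50\ln(2K^k)\rceil$. We say that a rectangle $\mathbf z$ *absorbs* $\mathbf c$ if $\mathbf c\le\mathbf z+2\cdot\mathbf 1$. A set $Z$ absorbs $\mathbf c$ if one of its members does.

```
Require: k
  S ← ∅, Z ← ∅
  repeat at most K times (one phase)
    Let R be an empty list
    repeat r times
      Read a fresh uniform permutation π of 1, ..., K from the seed
      Ask φ(i, c) = −∞ if Z absorbs c, and π(i) otherwise
      if the winner has value −∞ then return S
      Append the rectangle of the winner to R
    repeat k times
      Let g(c) count the entries of R absorbed by c but not by Z
      Ask φ(i, c) = (g(c), c^1 + ... + c^D), ordered lexicographically
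      Add the winner to S and its rectangle to Z
  return S
```

Algorithm 3: The sample-and-cover rule

*Theorem 3:* Let $D\ge1$, $0<\epsilon\le1$, $0<\rho\le1/2$ and $1\le k\le K$. For a suitable $m=O(k\ln^2K)$, Algorithm 1 with the rule of Algorithm 3 is $(\epsilon,\rho)$-replicable on the instances that have an $\epsilon/4$-cover of size at most $k$. Its budget is

$$O\left(\frac K{\epsilon^2}\ln\frac{DK}\rho+\frac{D^2\ln(2D)\,k^2\ln^6K}{\epsilon^2\rho^2}\right).$$

Its expected budget satisfies the same bound with $\rho$ in place of $\rho^2$. Moreover, $\mathbb E|S^\circ|\le2k\log_2(2K)$. The implied constants are absolute.

*Proof:* Both kinds of queries are monotone. Condition on the rectangles and consider the ideal run. By (1), if $s$ $\gamma$-covers $i$, then $\mathbf c_s$ absorbs $\mathbf c_i$. Hence the rectangles of some $k$ arms absorb all the others. Also by (1), if $\mathbf c_s$ absorbs $\mathbf c_i$, then $s$ $\epsilon$-covers $i$.

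Let $U\ne\emptyset$ be the set of arms not absorbed at the start of a phase. The list $R$ contains the rectangles of $r$ independent uniform members of $U$. Each of the next $k$ winners absorbs at least a fraction $1/k$ of the entries that remain. Together they absorb at least a fraction $1-1/e>0.6$ of $R$.

In particular, $U$ shrinks in every phase, so $S^\circ$ is an $\epsilon$-cover. The second kind of query is strictly increasing in $\mathbf c$, so its winners lie in maximal rectangles. Thus $S^\circ$ is an $\epsilon$-front.

Fix a $k$-tuple of arms that absorbs less than half of $U$. By Hoeffding's inequality, it absorbs at least a fraction $0.6$ of $R$ with probability at most $e^{-r/50}$. There are $K^k$ tuples. Given the past, each phase therefore at least halves $U$ with probability at least $1/2$.

It follows that the expected number of phases with $U\neq\emptyset$ is at most $2\log_2(2K)$. This bounds $\mathbb E|S^\circ|$ and gives

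$$\mathbb E|W|\le m:=\min\{K,\ 2(r+k)\log_2(2K)+1\}.$$

Theorem 2, with $\lambda\le\ln(eK)$, completes the proof. ∎

**Remark.** For $D=2$, an $\epsilon/4$-cover of size $k$ implies width at most $4k$. Suppose one arm $\epsilon/4$-covers five arms, none of which $\epsilon$-covers another. It then exceeds the middle one by more than $2\epsilon-\epsilon/4$ in both objectives, so the middle one is not $\epsilon$-optimal. For two objectives, Algorithm 2 thus attains the bounds of Theorem 1 with $k$ in place of $w$.

## V. Lower Bounds

Throughout this section $\epsilon\le1/32$. We use two published results.

- *Change of measure* [21, Lemma 1]. Consider two instances, with laws $\mathbb P$ and $\mathbb P'$, in which the distributions of arm $i$ have Kullback–Leibler divergence $\mathrm{KL}_i$. Let $T_i$ be the number of pulls of arm $i$. For every event $E$ determined when the algorithm stops, $\sum_i\mathbb E[T_i]\,\mathrm{KL}_i\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E))$. The binary divergence satisfies $\mathrm{kl}(y,z)\ge2(y-z)^2$ and $\mathrm{kl}(y,z)\ge y\ln(1/z)-\ln2$.
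- *Prékopa's inequality* [22]. If a probability measure $\pi$ has a log-concave density, then $\pi((1-\tau)G+\tau G')\ge\pi(G)^{1-\tau}\pi(G')^\tau$ for Borel sets $G,G'$ and $0<\tau<1$.

**The hard instances.** Let $q=\lfloor1/(12D\epsilon)\rfloor$. For $\mathbf z\in\{0,\dots,q\}^{D-1}$, consider the point

$$\left(\tfrac14+6\epsilon z^1,\ \dots,\ \tfrac14+6\epsilon z^{D-1},\ \tfrac34-6\epsilon\textstyle\sum_jz^j\right)\in[\tfrac14,\tfrac34]^D.$$

These points have equal coordinate sums. Of any two, each therefore exceeds the other by at least $6\epsilon$ in some objective. Choose $v$ of them, $\mathbf b_1,\dots,\mathbf b_v$, and form $v$ groups of $n\ge2$ arms, where $vn\le K$. Any remaining arms always return the zero vector.

For $x\in[0,1]^{vn}$, arm $i$ of group $g$ returns $\mathbf b_g+\frac14\mathbf 1$ with probability $\frac12+8\epsilon x_i$, and $\mathbf b_g-\frac14\mathbf 1$ otherwise. Its mean is $\mathbf b_g+4\epsilon x_i\mathbf 1$. We call this family $\mathcal F(v,n)$. Each group is totally ordered by dominance, so each instance has width at most $v$ and a $0$-cover of size $v$.

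The probabilities above lie in $[\frac12,\frac34]$. The bound $\mathrm{kl}(y,z)\le(y-z)^2/(z(1-z))$ gives, for two instances $x,x'$,

$$\mathrm{KL}_i\le\kappa(x_i-x_i')^2,\qquad\kappa=350\epsilon^2.\tag{6}$$

A grouped arm can be $\epsilon$-covered only from its own group, so an $\epsilon$-front meets every group. Reduce the output to an *answer* $a=(a_1,\dots,a_v)$, where $a_g$ is its first arm in group $g$, or a dummy symbol if there is none. Call $a$ *correct* for $x$ if, in every group $g$, the value $x_{a_g}$ is within $1/4$ of the largest value in the group. An $\epsilon$-front gives a correct answer, and equal outputs give equal answers.

*Lemma 2:* There is an absolute constant $c_0>0$ such that, for all $v\ge1$ and $n\ge2$, some log-concave density on $[0,1]^{vn}$ makes every fixed answer correct with probability at most $e^{-c_0v\ln n}$.

*Proof:* Take the $x_i$ independent, with the truncated exponential density of Section III at rate $\ln n$. Inequality (2) holds at this rate, with $\eta=1/(n-1)$.

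Fix an arm $i$, and let $t$ be the largest value among the other arms of its group. By symmetry, $\mathbb E\,p(t)=1/n$. Hence

$$\mathbb P(x_i\ge t-\tfrac14)\le n^{1/4}\left(\frac1n+\frac1{n-1}\right)\le3n^{-3/4}.$$

For $n\ge9$ this is at most $n^{-1/4}$. For each $n\in\{2,\dots,8\}$ the probability is strictly below one, since with positive probability $x_i<1/4$ and $t>1/2$. It is therefore at most $n^{-c_0}$ for all $n\ge2$. The groups are independent, which proves the lemma. ∎

*Theorem 4:* There are absolute constants $c,\rho_0>0$ with the following property. Let $\rho\le\rho_0$, and consider an algorithm that is $(\epsilon,\rho)$-replicable on $\mathcal F(v,n)$. Counting only pulls of grouped arms:

1. its budget is at least $c(v\ln n)^2/(\epsilon^2\rho^2)$;
2. its expected budget is at least $c(v\ln n)^2/(\epsilon^2\rho)$;
3. its expected budget is at least $c\,vn\ln(v/\rho)/\epsilon^2$.

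The third bound holds even if two runs are not required to agree.

*Proof of 1) and 2):* Let $\pi$ be the prior of Lemma 2, and put

$$H_0=c_0v\ln n,\qquad\tau=\frac{16\rho}{H_0},\qquad u=\frac1{10\kappa\tau^2}.$$

Choose $\rho_0\le1/256$ small enough that $\tau<1$. This is possible because $H_0\ge c_0\ln2$.

For a seed $\sigma$, let $Q(\sigma,x,a)$ be the probability of answer $a$ on instance $x$. Let $T(\sigma,x)$ be the expected number of pulls. Call $(\sigma,x)$ *good* if some answer that is correct for $x$ has $Q(\sigma,x,a)\ge3/4$.

Fix $x$. If no answer has probability at least $3/4$, two runs disagree with probability at least $1/4$. Such seeds have probability at most $4\rho$. The seeds for which an incorrect answer has probability at least $3/4$ have probability at most $4\rho/3$. Thus $(\sigma,x)$ is good with probability at least $1-6\rho$.

Now fix $\sigma$, and define

$$G_a=\{x:\ a\text{ is correct for }x,\ Q(\sigma,x,a)\ge\tfrac34,\ T(\sigma,x)\le u\}.$$

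Let $x\in G_a$ and $\|x'-x\|_\infty\le\tau$. By (6), the divergence sum in the change of measure is at most $\kappa\tau^2u=1/10$, however the algorithm allocates its pulls. Hence

$$Q(\sigma,x',a)\ge\tfrac34-\sqrt{1/20}>\tfrac12.$$

Every point of $G_a^+=(1-\tau)G_a+\tau[0,1]^{vn}$ lies in the cube and is within distance $\tau$ of $G_a$. Two answers cannot both have probability above $1/2$, so the sets $G_a^+$ are pairwise disjoint. Prékopa's inequality and Lemma 2 give

$$\pi(G_a^+)\ge\pi(G_a)^{1-\tau}\ge e^{\tau H_0}\pi(G_a).$$

Summing over $a$ yields $\sum_a\pi(G_a)\le e^{-16\rho}\le1-8\rho$.

Finally, draw $\sigma$ and $x\sim\pi$ independently. The pair is good with probability at least $1-6\rho$. It is good and has $T(\sigma,x)\le u$ with probability at most $1-8\rho$. Therefore

$$\mathbb P(T(\sigma,x)>u)\ge2\rho.$$

The budget is thus at least $u$, and the expected budget is at least $2\rho u$. Since $u=H_0^2/(2560\kappa\rho^2)$, both claims follow.

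*Proof of 3):* For $a\in\{1,\dots,n\}^v$, define an instance as follows. In group $g$, the first arm has $x$-value $1/2$. If $a_g\ne1$, arm $a_g$ has value 1. All other values are 0. The only correct answer for this instance is $a$.

Let $\omega$ be the product distribution in which $a_g=1$ with probability $1/2$, and $a_g$ is otherwise uniform on $\{2,\dots,n\}$. Let $I(a)$ be the set of non-first arms in the groups with $a_g=1$. For $i\in I(a)$, let $a^{(i)}$ be obtained from $a$ by choosing $i$ in its group. Then $\omega(a^{(i)})=\omega(a)/(n-1)$, and the two instances differ only in arm $i$.

On instance $a$, the answer is $a$ with probability at least $1/2$. The change of measure gives

$$\mathbb P_{a^{(i)}}(\text{answer }a)\ge\tfrac14e^{-2\kappa\mathbb E_aT_i}.$$

Distinct pairs $(a,i)$ give distinct pairs consisting of an instance and a wrong answer. Hence

$$\rho\ge\sum_a\frac{\omega(a)}{4(n-1)}\sum_{i\in I(a)}e^{-2\kappa\mathbb E_aT_i}.$$

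With $\omega$-probability at least $1/2$, we have $|I(a)|\ge v(n-1)/2\ge vn/4$. If $\bar T$ is the expected budget, Jensen's inequality gives

$$\rho\ge\frac v{16}\exp\left(-\frac{8\kappa\bar T}{vn}\right).$$

For $\rho\le1/256$ we have $\ln(v/(16\rho))\ge\frac12\ln(v/\rho)$, and the claim follows. ∎

*Proof of the lower bounds in Theorem 1:* Take

$$v=\min\{w,\ (q+1)^{D-1},\ \lfloor K/2\rfloor\},\qquad n=\lfloor K/v\rfloor.$$

Since $w\le w_{\max}$ and $q+1\ge1/(12D\epsilon)$, we have $v=\Omega_D(w)$. Moreover, $vn\ge K/2$ and $n\ge\max\{2,K/(2w)\}$. Thus $\ln(eK/w)\le\ln(2en)\le4\ln n$, and $v\ln n=\Omega_D(H)$. Also $\ln(v/\rho)=\Omega_D(\ln(w/\rho))$.

All instances of $\mathcal F(v,n)$ have width at most $w$. Parts 1) and 3) of Theorem 4 give the bound on the budget, and parts 2) and 3) give the bound on the expected budget. ∎

These instances also have $0$-covers of size at most $w$. For fixed $D$, $k\le w_{\max}$, and $\epsilon,\rho$ as in Theorem 1, Theorem 3 is therefore optimal up to a polylogarithmic factor in $K$.

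*Corollary 1:* Under the assumptions of Theorem 1, a replicable algorithm that fixes the number of pulls of every arm in advance, independently of the seed, has budget $\Omega_D(Kw/(\epsilon^2\rho^2))$.

*Proof:* Let $N$ be its budget, and take $v$ as above. The $2v$ least pulled arms receive at most $2vN/K$ pulls in total. Build $\mathcal F(v,2)$ on these arms. Theorem 4 gives $2vN/K\ge c(v\ln2)^2/(\epsilon^2\rho^2)$. ∎

In particular, no post-processing of uniform sampling attains the additive bound of Theorem 1 in general.

## VI. Conclusions

For a fixed number of objectives, small $\epsilon$ and $\rho$, and a given bound on the width, we determined the optimal budget and expected budget of replicable Pareto front identification up to constant factors. The hypergrid approach of [1] attains both after two changes. Each arm is perturbed separately by a truncated exponential variable, and an arm is located precisely only while it can still win a selection. The cost of the borders then depends on the total number of arms only through a logarithm.

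Two questions remain open. The constants in Theorem 1 grow at least exponentially with $D$ in our proofs, and we have not determined the optimal dependence on $D$. For $D\ge3$, a polylogarithmic gap remains when instances are classified by the size of a smallest cover.
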